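\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{assumption*}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{trace}}

\title[Small noise selection for ergodic control]{A short proof of small noise selection for stable ergodic control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give an elementary proof of the selection theorem of Suresh Kumar and Desai: under either of their two selection hypotheses, the lower small noise limit of the optimal ergodic cost is the least ergodic cost over all admissible pairs of the unperturbed diffusion. An explicit Euler scheme replaces the existence theory for optimal Markov pairs. The coefficients are bounded, and we make explicit three conventions on which the original argument also relies. The Lyapunov condition is uniform in the noise, the cost is bounded below and small compared with the Lyapunov rate, and for degenerate noise the first selection hypothesis refers to joint laws of state and control. Examples show that the first two conventions cannot be dropped.
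\end{abstract}

\maketitle

\section{Introduction}

A degenerate diffusion can have many invariant measures, and adding a small non degenerate noise is the classical way to choose among them \cite{FW}. With a control there are also several notions of optimal long run cost. Suresh Kumar and Desai \cite[Theorem 2.1]{KD} identify the one chosen by the noise. The purpose of this note is to prove their theorem by simpler means.

Let $\UU$ be a compact metric space, and let $\mathcal P(\cdot)$ denote probability measures with the weak topology. The state satisfies
\begin{equation}\label{sde}
dX(t)=m(X(t),U(t))\,dt+\sigma(X(t))\,dW(t)
\end{equation}
in $\R^d$. The drift and the running cost are in relaxed form,
\[
m(x,U)=\int_\UU\bar m(x,v)\,U(dv),\qquad r(x,U)=\int_\UU\bar r(x,v)\,U(dv).
\]

\begin{assumption*}[\bf A1]
The function $\bar m$ is bounded and continuous, $\bar r$ is continuous, and $\sigma$ is bounded and Lipschitz.
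\end{assumption*}

This is weaker than the standing assumptions of \cite{KD}. An \emph{admissible pair} $(X,U)$ is a weak solution of \eqref{sde}, with any initial law, in which $U$ is a progressively measurable $\mathcal P(\UU)$-valued process. Its cost is
\begin{equation}\label{cost}
J(X,U)=\liminf_{t\to\infty}\frac1t\,E\int_0^t r(X(s),U(s))\,ds .
\end{equation}
For measurable $u:\R^d\to\mathcal P(\UU)$, let $\rho(x,u)$ be the infimum of $J$ over pairs with $X(0)=x$ and $U(t)=u(X(t))$, where $\inf\emptyset=\infty$. The set $\mathcal U_{SM}$ of stationary Markov controls consists of those $u$ for which such a pair exists for some $x$. We write $u\otimes\eta$ for the measure $u(x)(dv)\eta(dx)$. With $a=\sigma\sigma^T$, put
\begin{gather*}
\mathcal L^vf(x)=\tfrac12\tr(a(x)\nabla^2f(x))+\langle\bar m(x,v),\nabla f(x)\rangle,\\
\mathcal G=\Big\{\pi\in\mathcal P(\R^d\times\UU):\iint\mathcal L^vf(x)\,\pi(dx\,dv)=0\text{ for all }f\in C_c^\infty(\R^d)\Big\}.
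\end{gather*}
We compare the three values
\[
\rho^{**}=\inf_{\pi\in\mathcal G}\iint\bar r\,d\pi,\qquad
\rho^*=\inf_{(X,U)}J(X,U),\qquad
\rho^*_{SM}=\inf_{u\in\mathcal U_{SM}}\inf_{x}\rho(x,u).
\]
The selection theorem says that, under a stability condition and one of two hypotheses (H1), (H2) on small noise limits of invariant measures, the optimal costs of the perturbed problems have lower limit $\rho^*$.

The proof in \cite{KD} has three substantial inputs. The first is the existence of an optimal ergodic pair with a stationary Markov control \cite[Theorem 7.2.1]{ABG}, which rests on the theory of controlled martingale problems \cite{BB,KuSt}. The second is the existence of optimal stationary pairs for the perturbed problems. The third is a passage to the limit in the space of trajectories and relaxed control processes.

We use none of these. The theorem follows from the inequalities
\begin{equation}\label{plan}
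\rho^{**}\le\rho^*\le\rho^*_{SM}\le\rho^{**},\qquad
\rho^{**}\le\liminf_{\eps\to0}\rho^*_\eps(x)\le\rho^{**},
\end{equation}
where $\rho^*_\eps(x)$ is the perturbed value, and no optimal control is ever needed. The only difficult one is $\rho^*_{SM}\le\rho^{**}$, for which a measure in $\mathcal G$ must be turned into a process. We do this with an Euler scheme whose step of length $\tau$ changes a smoothed version of the measure by only $O(\tau^{3/2})$ in total variation. Besides It\^o's formula and weak compactness, the proof uses two textbook facts: solutions of martingale problems are weak solutions, and a stable non degenerate diffusion is ergodic.

That such a process exists is known. The result goes back to Echeverr\'\i a \cite{Ech}, \cite[Theorem 4.9.17]{EK}, has controlled versions in \cite{BB,KuSt}, and is a case of the superposition principle of Ambrosio, Figalli and Trevisan \cite{Fig,Tre}. Those proofs either obtain an approximating chain by extending a positive functional, or use the uniqueness theory of Fokker--Planck equations with smoothed coefficients. We borrow from \cite{Fig,Tre} the smoothing of the measure and the final $L^1$ approximation. Resampling from conditional laws on a time grid appears in \cite{BS}. We have not seen the explicit scheme and its total variation estimate elsewhere. The lower bounds in \eqref{plan} use the standard Krylov--Bogoliubov argument, and the last inequality follows the comparison made in \cite{KD}.

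Our statement, Theorem \ref{main}, differs from the printed one in the following ways.
\begin{enumerate}
\item The Lyapunov condition is imposed uniformly in $\eps$, and the cost is bounded below and of smaller order than the Lyapunov rate. Every bounded cost qualifies. The proof in \cite{KD} uses conditions of this kind tacitly, and the printed statement is false without them (Examples \ref{exL} and \ref{exR}).
\item Hypothesis (H1) is printed in \cite{KD} for state marginals but is used there for joint laws of state and control. We assume the form that is used. For perturbations satisfying the conditions printed in \cite{KD}, the marginal form implies the joint form (Section \ref{marginal}). For our wider class of perturbations, which allows degenerate $\sigma$, we prove that the marginal form suffices in two further cases. We do not decide whether it always does, and neither does the argument of \cite{KD}.
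\end{enumerate}

Section \ref{scheme} contains the Euler scheme and Section \ref{selection} the selection theorem. These two sections form the whole proof. Section \ref{marginal} and the appendix discuss the hypotheses.

\section{Degenerate ergodic control: From measures to processes}\label{scheme}

\begin{lemma}\label{realize}
Let $b$ and $\sigma$ be bounded and measurable, $a=\sigma\sigma^T$, and $Af=\frac12\tr(a\nabla^2f)+\langle b,\nabla f\rangle$. Suppose that $\eta\in\mathcal P(\R^d)$ satisfies
\begin{equation}\label{inv}
\int Af\,d\eta=0\quad\text{for all }f\in C_c^\infty(\R^d).
\end{equation}
Then there is a continuous process $X$, with law $\eta$ at every time, such that $f(X(t))-\int_0^tAf(X(s))\,ds$ is a martingale for each $f\in C_c^\infty(\R^d)$.
\end{lemma}

\begin{proof}
\emph{Step 1: one Euler step.} Fix $n\ge1$ and a smooth probability density $\kappa$ supported in $\{\|z\|\le1/n\}$. Let $\xi$ have law $\eta$, let $\zeta$ have density $\kappa$, and let $W$ be a Wiener process, all three independent. Put $\Delta(s)=b(\xi)s+\sigma(\xi)W(s)$. Then $\xi+\zeta+\Delta(s)$ has density
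\[
p_s(z)=E\,\kappa(z-\xi-\Delta(s)).
\]
Consider the random function $q=\frac12\tr(a(\xi)\nabla^2\kappa)-\langle b(\xi),\nabla\kappa\rangle$. Taking $f=\kappa(z-\cdot)$ in \eqref{inv} gives $E\,q(z-\xi)=0$. Hence, by It\^o's formula,
\[
p_\tau(z)-p_0(z)=\int_0^\tau E\big[q(z-\xi-\Delta(s))-q(z-\xi)\big]\,ds .
\]
Integrating in $z$, we obtain for $\tau\le1$
\[
\|p_\tau-p_0\|_{L^1}\le\int_0^\tau E\big[\|\nabla q\|_{L^1}\|\Delta(s)\|\big]\,ds\le C_n\tau^{3/2}.
\]
Choose $\tau=\tau_n\le1/n$ so small that $\|p_\tau-p_0\|_{L^1}\le\tau/n$.

\emph{Step 2: iteration.} Let $\Gamma(y,\cdot)$ be a regular conditional law of $\xi$ given $\xi+\zeta=y$. Start a process $X_n$ with density $p_0$, independently of $W$. At each time $j\tau$, draw $\xi_j$ from $\Gamma(X_n(j\tau),\cdot)$ using fresh independent randomness. On $[j\tau,(j+1)\tau)$ set $Z_n(t)=\xi_j$ and
\[
dX_n(t)=b(Z_n(t))\,dt+\sigma(Z_n(t))\,dW(t).
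\]
Then $(X_n(j\tau))_{j\ge0}$ is a Markov chain whose kernel sends $p_0$ to $p_\tau$. Markov kernels do not increase the total variation norm, so the law of $X_n(j\tau)$ is within $j\tau/n$ of $p_0$. Applying $\Gamma$ once more,
\[
\big\|\operatorname{Law}(\xi_j,X_n(j\tau))-\operatorname{Law}(\xi,\xi+\zeta)\big\|_{TV}\le j\tau/n .
\]
Take $j=\lfloor t/\tau\rfloor$. Since $\|\zeta\|\le1/n$ and $E\|X_n(t)-X_n(j\tau)\|\le C\sqrt\tau$, we have for every $t\ge0$, as $n\to\infty$,
\begin{equation}\label{close}
\|\operatorname{Law}(Z_n(t))-\eta\|_{TV}\to0,\qquad X_n(t)-Z_n(t)\to0\ \text{ in probability}.
\end{equation}

\emph{Step 3: the limit.} The coefficients are bounded, so $E\|X_n(t)-X_n(s)\|^4\le C|t-s|^2$ for $|t-s|\le1$. The initial laws converge. By Kolmogorov's criterion, a subsequence of $X_n$ converges in law to a continuous process $X$. By \eqref{close}, each $X(t)$ has law $\eta$.

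Fix $f\in C_c^\infty(\R^d)$, times $s<t$, and a continuous functional $\Phi$ of the path on $[0,s]$ with $|\Phi|\le1$. For bounded measurable $g$ and a path $w$, set
\[
F_g(w)=\Phi(w)\Big(f(w(t))-f(w(s))-\int_s^tg(w(s'))\,ds'\Big).
\]
We must show that $EF_{Af}(X)=0$. Let $g\in C_c(\R^d)$. It\^o's formula gives
\[
|EF_g(X_n)|\le\int_s^tE\Big|\tfrac12\tr\big(a(Z_n)\nabla^2f(X_n)\big)+\langle b(Z_n),\nabla f(X_n)\rangle-g(X_n)\Big|\,ds',
\]
where the processes are evaluated at time $s'$. The functions $\nabla f$, $\nabla^2f$ and $g$ are bounded and uniformly continuous. By \eqref{close}, replacing $X_n$ by $Z_n$ on the right therefore costs $o(1)$, and the right side tends to $(t-s)\|Af-g\|_{L^1(\eta)}$. As $F_g$ is bounded and continuous, this number bounds $|EF_g(X)|$. It also bounds $|EF_{Af}(X)-EF_g(X)|$, because $X(s')$ has law $\eta$. Since $C_c(\R^d)$ is dense in $L^1(\eta)$, we conclude that $EF_{Af}(X)=0$.
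\end{proof}

\section{Degenerate ergodic control: The selection theorem}\label{selection}

For $0<\eps\le\eps_0$, let $\sigma_\eps$ be bounded and Lipschitz, with $\sigma_\eps\sigma_\eps^T\ge c_\eps I$ for some $c_\eps>0$. Suppose that $\sigma_\eps\to\sigma$ uniformly as $\eps\to0$, and set $\sigma_0=\sigma$. This includes the perturbations of \cite{KD}. The perturbed state equation is
\begin{equation}\label{psde}
dX(t)=m(X(t),U(t))\,dt+\sigma_\eps(X(t))\,dW(t),
\end{equation}
and its generator is denoted by $\mathcal L_\eps^v$. Let $\rho_\eps^*(x)$ be the infimum of \eqref{cost} over admissible pairs of \eqref{psde} with $X(0)=x$. For an optimal control $U^\eps$, this is the quantity $\rho_\eps(x,U^\eps(\cdot))$ of \cite{KD}.

\begin{assumption*}[\bf L]
There are a nonnegative $V\in C^2(\R^d)$, a nonnegative continuous $h$ with compact sublevel sets, and $k>0$, such that
\[
\mathcal L_\eps^vV(x)\le k-h(x)\quad\text{for all }x\in\R^d,\ v\in\UU,\ 0\le\eps\le\eps_0 .
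\]
\end{assumption*}

\begin{assumption*}[\bf R]
The cost $\bar r$ is bounded below, and $\max_v\bar r(x,v)/h(x)\to0$ as $\|x\|\to\infty$.
\end{assumption*}

The case $\eps=0$ of (L) follows from the stability condition of \cite{KD}, in which $\mathcal L^U\hat V$ should read $-\mathcal L^U\hat V$. If $\nabla^2V$ is bounded, this case gives (L) for small $\eps_0$. By adding a constant we assume from now on that $\bar r\ge0$.

We recall the ergodic theorem for non degenerate diffusions; see \cite[Chapter 2]{ABG} and Doob's theorem \cite[Theorem 4.2.1]{DZ}. For $\eps>0$ and measurable $u$, equation \eqref{psde} with $U(t)=u(X(t))$ has a weak solution from every point, unique in law. Under (L) it has a unique invariant probability measure $\eta_u^\eps$. This measure is absolutely continuous, and
\begin{equation}\label{erg}
\frac1tE_x\int_0^tg(X(s))\,ds\longrightarrow\int g\,d\eta_u^\eps
\end{equation}
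for every $x$ and every bounded measurable $g$. Limit points below are taken as $\eps\to0$.

\begin{assumption*}[\bf H1]
Every $\pi\in\mathcal G$ has a disintegration $\pi=u\otimes\eta$ such that $\pi$ is a limit point of $u\otimes\eta_u^\eps$.
\end{assumption*}

\begin{assumption*}[\bf H2]
Given $u\in\mathcal U_{SM}$ and $\delta>0$, one can find a continuous control $u_\delta$ and a limit point $\eta_\delta$ of $\eta^\eps_{u_\delta}$ with
\[
\iint\bar r\,d(u_\delta\otimes\eta_\delta)\le\inf_x\rho(x,u)+\delta .
\]
\end{assumption*}

Apply It\^o's formula to $V$, stop on leaving a large ball, and let the radius tend to infinity. Since $V\ge0$, every admissible pair of \eqref{psde} with $0\le\eps\le\eps_0$ satisfies
\begin{equation}\label{dynkin}
E\Big[\mathbf 1_{\{\|X(0)\|\le R\}}\int_0^th(X(s))\,ds\Big]\le V_R+kt,\qquad V_R=\max_{\|x\|\le R}V(x).
\end{equation}
The next lemma bounds the perturbed and unperturbed costs from below at the same time.

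\begin{lemma}\label{lower}
Assume (A1), (L) and (R). Let $\eps_n\to0$, where $\eps_n=0$ is allowed. Let $(X_n,U_n)$ be admissible pairs of \eqref{psde} with $\eps=\eps_n$, all with the same initial law $\nu$. Then $\rho^{**}\le\liminf_nJ(X_n,U_n)$.
\end{lemma}

\begin{proof}
We may assume that $J(X_n,U_n)$ converges to a finite limit. Choose $t_n\ge n$ so that the probability measure $\mu_n$ defined by
\[
\iint\varphi\,d\mu_n=\frac1{t_n}E\int_0^{t_n}\!\!\int_\UU\varphi(X_n(s),v)\,U_n(s)(dv)\,ds
\]
satisfies $\iint\bar r\,d\mu_n\le J(X_n,U_n)+1/n$. By \eqref{dynkin},
\[
\mu_n(\{h>N\}\times\UU)\le\nu(\|x\|>R)+(V_R+k)/N\quad\text{for all }R,N>0 .
\]
So $(\mu_n)$ is tight. Let $\pi$ be a limit point. For $f\in C_c^\infty(\R^d)$, It\^o's formula gives $|\iint\mathcal L^v_{\eps_n}f\,d\mu_n|\le2\|f\|_\infty/t_n$. Also $\mathcal L^v_{\eps_n}f$ converges uniformly to the bounded continuous function $\mathcal L^vf$. Thus $\pi\in\mathcal G$. Finally, $\bar r$ is continuous and nonnegative, so $\iint\bar r\,d\pi\le\lim_nJ(X_n,U_n)$.
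\end{proof}

\begin{theorem}\label{main}
Assume (A1), (L) and (R), and let $x\in\R^d$. Then
\begin{enumerate}
\item[(i)] $\rho^{**}=\rho^*=\rho^*_{SM}$;
\item[(ii)] $\liminf_{\eps\to0}\rho^*_\eps(x)\ge\rho^*$;
\item[(iii)] if (H1) or (H2) holds, then $\liminf_{\eps\to0}\rho^*_\eps(x)=\rho^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Lemma \ref{lower}, applied to one fixed pair with $\eps_n=0$, gives $\rho^{**}\le\rho^*$. By definition $\rho^*\le\rho^*_{SM}$.

Let $\pi=u\otimes\eta\in\mathcal G$, and let $X$ be given by Lemma \ref{realize} with $b(y)=m(y,u(y))$. The martingale property amounts to countably many identities. Hence, for $\eta$-a.e.\ $y$, the conditional law $P_y$ of $X$ given $X(0)=y$ solves the same martingale problem. It is therefore the law of a weak solution of \eqref{sde} with control $u$ and initial point $y$ \cite[Section 5.4]{KaSh}. By Fatou's lemma along integers $N$,
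\[
\int\liminf_{N\to\infty}\frac1NE_y\Big[\int_0^Nr\big(X(s),u(X(s))\big)\,ds\Big]\,\eta(dy)\le\iint\bar r\,d\pi .
\]
So $\rho(y,u)\le\iint\bar r\,d\pi$ for some $y$. This proves $\rho^*_{SM}\le\rho^{**}$.

(ii) Choose $\eps_n\to0$ along which the lower limit is attained. Apply Lemma \ref{lower} to pairs that start at $x$ and cost at most $\rho^*_{\eps_n}(x)+1/n$, and use (i).

(iii) Let $\gamma>0$. By (R) there is $M$ with $\bar r\le(\bar r\wedge M)+\gamma h$. For any measurable $u$, \eqref{erg} and \eqref{dynkin} then give
\begin{equation}\label{upper}
\rho^*_\eps(x)\le\iint(\bar r\wedge M)\,d(u\otimes\eta_u^\eps)+\gamma k .
\end{equation}
The integrand is bounded and continuous, and $\gamma$ is arbitrary. Consequently
\begin{equation}\label{upper2}
\liminf_{\eps\to0}\rho^*_\eps(x)\le\iint\bar r\,d\pi\quad\text{for every limit point $\pi$ of }u\otimes\eta_u^\eps .
\end{equation}
Under (H1), this applies to every $\pi\in\mathcal G$, so the lower limit is at most $\rho^{**}$. Under (H2), the continuity of $u_\delta$ makes $u_\delta\otimes\eta_\delta$ a limit point of $u_\delta\otimes\eta^\eps_{u_\delta}$, so the lower limit is at most $\rho^*_{SM}$. In both cases (i) and (ii) finish the proof.
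\end{proof}

\begin{remark}
If the limit points in (H1) or (H2) are limits, then \eqref{upper} bounds the upper limit too, and $\rho^*_\eps(x)\to\rho^*$. The hypotheses are needed only along a minimizing sequence of measures or controls. This recovers \cite[Remark 2.2]{KD}. Part (i) uses (L) only for $\eps=0$.
\end{remark}

\section{The marginal form of (H1)}\label{marginal}

As printed, the first hypothesis of \cite{KD} involves only the state.

\begin{assumption*}[\bf H1$'$]
Whenever $u\otimes\eta\in\mathcal G$, the measure $\eta$ is a limit point of $\eta^\eps_u$.
\end{assumption*}

The proof in \cite{KD} passes from $\eta_u^\eps\to\eta$ to $u\otimes\eta_u^\eps\to u\otimes\eta$ for an optimal measure. This step can fail when $u$ is discontinuous and $\sigma$ is degenerate (Example \ref{exH}).

The conditions printed in \cite{KD} for the perturbation include $\sigma_\eps\sigma_\eps^T\ge\eps I$ and $\|\sigma_\eps-\sigma\|\le|K|\eps$. They give $\|\sigma^Te\|\ge\sqrt\eps-|K|\eps$ for unit vectors $e$, and so force $a$ to be uniformly elliptic. (The sample perturbation there suggests that $\eps^2I$ was intended.) Case (i) below therefore covers all perturbations that satisfy the printed conditions. Cases (ii) and (iii) allow degenerate $\sigma$.

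\begin{theorem}\label{marg}
Assume (A1), (L), (R) and (H1$'$). Then $\liminf_{\eps\to0}\rho^*_\eps(x)=\rho^*$ for all $x$ in each of the following cases:
\begin{enumerate}
\item[(i)] $a$ is uniformly elliptic;
\item[(ii)] $\rho^{**}$ is attained at some $u\otimes\eta$ with $u$ continuous at $\eta$-a.e.\ point;
\item[(iii)] $\rho^{**}$ is attained at some $u\otimes\eta$ with $\eta$ singular to Lebesgue measure.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We show that (H1) holds. For small $\eps$, the coefficients of \eqref{psde} are bounded and elliptic uniformly in $\eps$. Krylov's estimate \cite[Chapter 2, Section 3]{Kry} then gives $E\int_0^1|g(X(s))|\,ds\le C\|g\|_{L^{d+1}}$ with $C$ independent of $\eps$. Applied to the stationary solution, it bounds the densities of $\eta_u^\eps$ in $L^{(d+1)/d}$. Along a sequence with $\eta^\eps_u\to\eta$, these densities are tight and uniformly integrable, so they converge weakly in $L^1$. Testing against $y\mapsto\int\varphi(y,v)\,u(y)(dv)$, for bounded continuous $\varphi$, yields $u\otimes\eta_u^\eps\to u\otimes\eta$.

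(ii) The same test functions are now continuous $\eta$-a.e. So $u\otimes\eta$ is again a limit point of $u\otimes\eta_u^\eps$, and \eqref{upper2} applies.

(iii) Let $\eta$ be carried by a Borel set $S$ of Lebesgue measure zero. Outside $S$, redefine $u(y)$ as the point mass at a measurably chosen minimizer of $\bar r(y,\cdot)$. This does not change $u\otimes\eta$. Since $\eta_u^\eps(S)=0$, the integral in \eqref{upper} equals $\int\min_v(\bar r(y,v)\wedge M)\,\eta_u^\eps(dy)$. Its integrand is bounded and continuous, so by (H1$'$) it has a limit point not exceeding $\iint\bar r\,d(u\otimes\eta)=\rho^*$. Now let $\gamma\to0$.
\end{proof}

\appendix
\section{Examples}

Here $d=1$. In the first two examples $\sigma=1$ and $\sigma_\eps=1+\eps$, so the perturbation satisfies the conditions printed in \cite{KD}. For a smooth positive probability density $p$, the diffusion with drift $p'/(2p)$ and coefficient $1+\eps$ has speed density proportional to $p^\theta$, where $\theta=(1+\eps)^{-2}$.

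\begin{example}[Stability at $\eps=0$ is not enough]\label{exL}
Let $p$ be proportional to $(e+x^2)^{-1/2}\log^{-2}(e+x^2)$. Take $\UU=[0,1]$, $\bar r=e^{-x^2}$ and
\[
\bar m(x,v)=p'(x)/(2p(x))-v\tanh x .
\]
Choose a continuous even $h\ge0$ that increases to infinity with $|x|$ and has $k=\int hp<\infty$. Define $V(0)=0$ and $V'(x)=2p(x)^{-1}\int_0^x(k-h)p$. Then $xV'(x)\ge0$ and $\mathcal L^vV\le\mathcal L^0V=k-h$. So (L) holds at $\eps=0$.

Under any Markov control, the unperturbed invariant density is $p$ times a factor that does not increase away from $0$. By Chebyshev's association inequality the cost is at least $\int\bar rp$, with equality for $v=0$. Hence $\rho^*=\int\bar rp>0$. The continuous controls $v=(|x|-R)^+\wedge1$ approach this cost as $R\to\infty$, and for each $R$ their perturbed invariant densities converge to the unperturbed one. Thus (H2) holds. But $p^\theta$ is not integrable for $\eps>0$. The control $v=0$ then makes the process null recurrent, and $\rho_\eps^*(x)=0$.
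\end{example}

\begin{example}[A Lipschitz cost is not enough]\label{exR}
Let $p$ be proportional to $(e+x^2)^{-1}\log^{-2}(e+x^2)$. Take no control, drift $p'/(2p)$ and $\bar r=|x|$. Since $xp'/(2p)\to-1$ at infinity, (L) holds for $\eps\le1/10$ with $V=(1+x^2)^{5/4}$ and $h=c|x|^{1/2}$, for a small $c>0$. The normalized densities $p^\theta$ converge to $p$, and $\rho^*=\int|x|p<\infty$, so (H2) holds. However $\int|x|p^\theta=\infty$, and so $\rho_\eps^*(x)=\infty$ for $\eps>0$.

The lower bound on $\bar r$ matters as well. For drift $-\tanh x$ and cost $-|x|$, hypothesis (H2) holds and the perturbed values stay bounded. An initial law without a first moment gives $\rho^*=-\infty$.
\end{example}

\begin{example}[Convergence of the optimal marginal is not enough]\label{exH}
Let $\sigma=0$, $\sigma_\eps=\eps$, $\UU=[0,1]$ and $\bar r=v+(|x|\wedge1)$. Let $\bar m(x,v)$ equal $(1-2v)x$ for $|x|\le1$, equal $-\operatorname{sgn}x$ for $|x|\ge2$, and be affine in $x$ in between. Then (L) and (R) hold with $V=x^2$. We have $\rho^*=0$, attained in $\mathcal G$ only at the point mass at $(0,0)$. This measure is $u\otimes\delta_0$, where $u(0)=\delta_0$ and $u(x)=\delta_1$ for $x\ne0$. For this $u$ we have $\eta_u^\eps\to\delta_0$.

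Put $f=\frac12\log(\eps^2+x^2)$ and $y=x^2/\eps^2$. For $|x|\le1$,
\[
\mathcal L_\eps^vf=\frac{(1-2v)y}{1+y}+\frac{1-y}{2(1+y)^2}\ge\frac14-2v ,
\]
and for $|x|\ge1$ we have $\mathcal L^v_\eps f\ge-3/2$. So $\mathcal L_\eps^vf+2\bar r\ge1/4$ everywhere. Since $E_xf(X(t))=O(\log t)$, It\^o's formula gives $\rho^*_\eps(x)\ge1/8$ for all $\eps>0$. The full hypothesis (H1$'$), which concerns every disintegration, fails in this example by Theorem \ref{marg}(iii).
\end{example}

\end{document}
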